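# The Derivative of the Frontier Map at Every Parameter and Almost Every Properly Efficient Point in Multi-objective Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** Known derivative and coderivative formulas for the frontier map of a nonconvex multi-objective problem assume regularity or Lipschitz properties of this map or of the solutions. We remove these assumptions at the cost of a negligible set of efficient points. We treat control problems with nonlinear state equations, nonconvex $C^1$ costs, standard growth conditions and an arbitrary bounded set of controls. At every parameter around which the domination property holds, the frontier map is semidifferentiable at almost every properly efficient point, in the sense of surface measure. Its derivative is given exactly by the adjoint equation. The proof rests on an abstract envelope theorem whose exceptional set is σ-porous in the frontier, and this size is sharp. We also obtain a derivative formula for the dominated volume, and a Danskin formula for inequality and state constraints that holds for almost every right-hand side without a constraint qualification. An example shows that the corresponding equality for the Clarke coderivative can fail on a set of positive measure.

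**Keywords** Multi-objective parametric optimal control · Frontier map · Envelope theorem · Contingent derivative · Coderivative · Porosity

**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

When several costs compete in a control problem, the optimal value is replaced by a frontier $\mathcal F(w)\subset\mathbb R^s$ of efficient cost vectors. Here $w$ is a parameter, such as the initial state or a forcing term. Sensitivity analysis asks how this frontier moves with $w$, and whether the motion can be read from the adjoint equation.

Toan and Thuy studied this question for linear state equations in [18] and for nonlinear ones in [19]. Theorem 4.1 of [19] expresses the Clarke coderivative of $\mathcal F$ through the adjoint equation. Besides the domination property and an epi-Lipschitzian control set, it assumes upper Lipschitzian selections and the regularity of several graphs, including that of $\mathcal F$. Conditions of this kind run through the nonconvex theory, from Tanino's contingent derivative formula [17] to the coderivative formulas of [5, 9]. They concern the unknown solution of the perturbed problem, and they may fail along an entire frontier (Example 4.1).

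With one objective, Danskin's theorem needs no such conditions [7, 13]. With two or more, an efficient point solves a constrained problem. Exact formulas for constrained problems use convexity, uniqueness of multipliers, or further qualification or second-order conditions [1, 2, 8]. For sufficiently smooth finite-dimensional problems, Sard's theorem gives unique multipliers for almost every right-hand side [16]. This route is closed in optimal control, because Sard's theorem fails in infinite dimensions [10], even for endpoint maps [11]. Differentiability at almost every parameter would also say nothing about the parameter at hand.

We show that an exact formula nevertheless holds at **every** parameter $\bar w$. Assume the conditions (A1)–(A3) of [19] on the data, a bounded control set, a growth bound that excludes blow-up, and the domination property around $\bar w$. Then, for $\mathcal H^{s-1}$-almost every properly efficient point $\bar y$,
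$$
\lim_{t\downarrow0,\ h'\to h}\frac{\mathcal F(\bar w+th')-\bar y}{t}
=\Big\{v\in\mathbb R^s:\ \langle\lambda,v\rangle=\min_{w^*\in\mathcal A(\bar y)}\langle w^*,h\rangle\Big\}.
$$
Here $\lambda$ is the normal to the unperturbed frontier. The set $\mathcal A(\bar y)$ consists of the adjoint vectors, computed with the weight $\lambda$, of the controls that attain $\bar y$ exactly or in the limit. Under the same assumptions we prove the following.

- A form of the formula holds at all properly efficient points outside a σ-porous subset of the frontier. This form also covers frontiers of lower dimension. The exceptional class cannot be reduced.
- The dominated volume, taken with a continuous compactly supported density, is directionally differentiable at every parameter.
- Outside countably many Lipschitz hypersurfaces of parameters, any one optimal control gives the contingent coderivative at almost every properly efficient point.
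- The value of a state-constrained problem, where finite, is directionally differentiable at every parameter for almost every bound on the state.

For the Clarke coderivative we obtain only a lower estimate. Example 3.1 shows that the reverse inclusion can fail on a set of positive measure for every parameter in an interval.

The idea is to sort the controls into countably many classes according to their derivative in $w$. Where one class touches the frontier, it fills out the frontier to first order, unless the contact set is porous at that point. This supplies the nearby solutions that a constraint qualification would otherwise provide.

Several tools are borrowed. The scalarization is that of Pascoletti and Serafini [14]. The use of monotonicity to treat almost every right-hand side goes back to Clarke [6], and the use of proper efficiency to pass to the frontier follows Tanino [17]. The link between porosity and differentiability is classical [12]. The covering by hypersurfaces adapts Zajíček's argument for convex functions [21].

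Section 2 states the problem and collects notation. Section 3 proves the abstract results and their sharpness. Section 4 applies them to optimal control.

## 2 Problem Formulation and Auxiliary Results

We first state the control problem, then reduce it to an abstract one, and finally recall the notions that we use.

### 2.1 Control Problem

Let $s\ge2$, $1<p<\infty$ and $1/p+1/q=1$. For $w=(\alpha,\theta)\in W:=\mathbb R^n\times L^p([0,1],\mathbb R^k)$, consider
$$
\operatorname{Min}_{\mathbb R^s_+}J(x,u,\theta),\qquad
J^i(x,u,\theta)=g^i(x(1))+\int_0^1L^i(t,x(t),u(t),\theta(t))\,dt, \tag{1}
$$
subject to
$$
\dot x(t)=\varphi(t,x(t))+B(t)u(t)+T(t)\theta(t)\ \text{ a.e.},\qquad x(0)=\alpha,\qquad u\in\mathcal U. \tag{2}
$$
This is the problem of [19], except that $\mathcal U\subset L^p([0,1],\mathbb R^m)$ need not be closed or convex. For $S\subset\mathbb R^s$, the set $\operatorname{Min}_{\mathbb R^s_+}S$ consists of the points $y\in S$ with $(y-\mathbb R^s_+)\cap S=\{y\}$. Inequalities between vectors are componentwise.

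### 2.2 Reduction to a Parametric Optimization Problem

Under the assumptions of Section 4, equation (2) has a unique solution $x_{w,u}$. Putting $f(w,u)=J(x_{w,u},u,\theta)$ gives an instance of
$$
\operatorname{Min}_{\mathbb R^s_+}f(w,u)\quad\text{subject to }u\in\mathcal U. \tag{3}
$$
In (3), $W$ is any separable Banach space, $\mathcal U$ is any nonempty set, and each set $F(w)=f(w,\mathcal U)\subset\mathbb R^s$ is bounded. We define the *frontier map*, the *dominated set* and the *weak frontier* by
$$
\mathcal F(w)=\operatorname{Min}_{\mathbb R^s_+}F(w),\qquad E(w)=\operatorname{cl}\big(F(w)+\mathbb R^s_+\big),\qquad\mathcal B(w)=\partial E(w).
$$
Let $e=(1,\dots,1)$ and
$$
\sigma(w,y)=\inf_{u\in\mathcal U}\ \max_{1\le i\le s}\big(f_i(w,u)-y_i\big).
$$
On subsets of $\mathcal B(w)$, "almost every" refers to the Hausdorff measure $\mathcal H^{s-1}$.

**Lemma 2.1** *The function $\sigma(w,\cdot)$ is nonincreasing and 1-Lipschitz, and*
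$$
\sigma(w,y+re)=\sigma(w,y)-r,\qquad|\sigma(w,y)-\sigma(w',y)|\le\sup_u|f(w,u)-f(w',u)|.
$$
*One has $E(w)=\{\sigma(w,\cdot)\le0\}$ and $\mathcal F(w)\subset\mathcal B(w)=\{\sigma(w,\cdot)=0\}$. The map $z\mapsto z+\sigma(w,z)e$ is bi-Lipschitz from $e^\perp$ onto $\mathcal B(w)$. At almost every $y\in\mathcal B(w)$, the function $\sigma(w,\cdot)$ is differentiable, and the normal*
$$
\lambda(y):=-\nabla_y\sigma(w,y)
$$
*satisfies $\lambda(y)\ge0$ and $\langle\lambda(y),e\rangle=1$.*

*Proof* The first assertions follow from the definition. The inequality $\sigma(w,y)\le0$ means that $y+re\in F(w)+\mathbb R^s_+$ for all $r>0$, that is, $y\in E(w)$. Thus $E(w)$ is the epigraph of a Lipschitz function over $e^\perp$, and $\mathcal B(w)$ is its graph. If $\sigma(w,y)<0$, then $y$ is strictly dominated and is not efficient. Rademacher's theorem on $e^\perp$ gives the last assertion. □

### 2.3 Some Facts from Variational Analysis

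We write $t_j\downarrow0$ when $t_j>0$ and $t_j\to0$. Limits and upper limits of sets are in the Painlevé–Kuratowski sense.

The *contingent cone* $T_B(\bar z;D)$ consists of the limits of $(z_j-\bar z)/t_j$ with $z_j\in D$ and $t_j\downarrow0$. A vector $h$ is in the *Clarke tangent cone* $T_C(\bar z;D)$ if, for all $t_j\downarrow0$ and $z_j\to\bar z$ in $D$, there are $h_j\to h$ with $z_j+t_jh_j\in D$. These definitions give
$$
T_C\subset T_B,\qquad T_C+T_B\subset T_B. \tag{4}
$$

For $G:W\rightrightarrows\mathbb R^s$, the *contingent derivative* $DG(\bar w,\bar y)$ is the multifunction with graph $T_B((\bar w,\bar y);\operatorname{gph}G)$. The *contingent coderivative* is
$$
D_B^*G(\bar w,\bar y)(y^*)=\{w^*:\ \langle w^*,h\rangle\le\langle y^*,v\rangle\ \text{ for all }(h,v)\in T_B((\bar w,\bar y);\operatorname{gph}G)\}.
$$
Replacing $T_B$ by $T_C$ gives the *Clarke coderivative* $D_C^*G$. The *Fréchet coderivative* $\hat D^*G$ is defined by requiring
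$$
\langle w^*,w-\bar w\rangle-\langle y^*,y-\bar y\rangle\le o(\|w-\bar w\|+|y-\bar y|)\quad\text{on }\operatorname{gph}G.
$$
It is contained in $D_B^*G$, with equality if $\dim W<\infty$.

The *domination property* holds around $\bar w$ if $F(w)\subset\mathcal F(w)+\mathbb R^s_+$ for all $w$ near $\bar w$. It is automatic when the sets $F(w)+\mathbb R^s_+$ are closed. A point $\bar y\in\mathcal F(\bar w)$ is *properly efficient*, in Borwein's sense, if
$$
T_B(\bar y;E(\bar w))\cap(-\mathbb R^s_+)=\{0\}.
$$
Where $\lambda(\bar y)$ exists, this says that $\lambda(\bar y)\in\operatorname{int}\mathbb R^s_+$.

Let $P\subset M\subset\mathbb R^s$. The set $P$ is *porous in $M$* if each $y\in P$ admits $c>0$ and $y_j\to y$ in $M\setminus\{y\}$ with $\operatorname{dist}(y_j,P)\ge c|y_j-y|$. A countable union of such sets is *σ-porous in $M$*, and it is meager in $M$. If $M$ is a Lipschitz manifold of dimension $d$, it is also $\mathcal H^d$-null, by the Lebesgue density theorem.

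A *Lipschitz hypersurface* in $W$ is the graph of a real Lipschitz function over a closed hyperplane. For $W=\mathbb R$ it is a single point.

We use the following theorem. Aronszajn null sets are null for every nondegenerate Gaussian measure, and in finite dimensions they are Lebesgue null.

**Lemma 2.2** ([3], see also [4]) *Let $Y$ be a separable Banach space and $C\subset Y$ a closed convex cone with nonempty interior. A lower semicontinuous function $Y\to\mathbb R$ that is nondecreasing along $C$ is Gâteaux differentiable outside an Aronszajn null set.*

## 3 Sensitivity Analysis in Multi-objective Programming Problems

Fix $\bar w\in W$. Our only differentiability assumption concerns the parameter.

**(H)** There are linear operators $A_u:W\to\mathbb R^s$, with $\sup_u\|A_u\|<\infty$, such that
$$
\sup_{u\in\mathcal U}\Big|\frac{f(\bar w+t_jh_j,u)-f(\bar w,u)}{t_j}-A_uh\Big|\to0\quad\text{whenever }t_j\downarrow0,\ h_j\to h.
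$$

For such sequences we write $w_j=\bar w+t_jh_j$. Let $\mathcal K$ be the closure of $\{A_u\}$ under pointwise convergence. It is compact and metrizable, since $W$ is separable. For $y\in E(\bar w)$, put
$$
V(y)=\Big\{\lim_jA_{u_j}:\ u_j\in\mathcal U,\ \limsup_jf_i(\bar w,u_j)\le y_i\ \text{for all }i\Big\}.
$$
This is a nonempty compact subset of $\mathcal K$. If $\mathcal U$ is a compact metric space on which $f(\bar w,u)$ and $A_u$ are continuous, then $V(y)=\{A_u:f(\bar w,u)\le y\}$.

Fix a countable base $\mathcal O$ of nonempty open subsets of $\mathcal K$, with $\mathcal K\in\mathcal O$. For $O\in\mathcal O$, let
$$
E_O=\operatorname{cl}\big(\{f(\bar w,u):A_u\in O\}+\mathbb R^s_+\big)\subset E(\bar w).
$$
The definitions give
$$
V(y)\cap O\ne\emptyset\ \Longrightarrow\ y\in E_O. \tag{5}
$$

We first compare the perturbed and unperturbed dominated sets.

**Proposition 3.1** *Assume (H). Let $\bar y\in E(\bar w)$, $t_j\downarrow0$ and $h_j\to h$.*

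*(i) If $\bar y+t_jv_j\in E(w_j)$ and $v_j\to v$, then $v-Ah\in\operatorname{Limsup}t_j^{-1}(E(\bar w)-\bar y)$ for some $A\in V(\bar y)$.*

*(ii) Let $A\in\mathcal K$ and $z\in\mathbb R^s$. If $\operatorname{dist}(\bar y+t_jz,E_O)=o(t_j)$ for every $O\in\mathcal O$ containing $A$, then $\operatorname{dist}(\bar y+t_j(z+Ah),E(w_j))=o(t_j)$.*

*Proof* (i) Choose $u_j\in\mathcal U$ and $c_j\ge0$ with $f(w_j,u_j)+c_j=\bar y+t_jv+o(t_j)$. Along a subsequence, $A_{u_j}\to A$. By (H),
$$
f(\bar w,u_j)+c_j=\bar y+t_j(v-Ah)+o(t_j).
$$
This gives both $A\in V(\bar y)$ and the inclusion.

(ii) Given $\varepsilon>0$, choose $O\ni A$ such that $|A'h-Ah|<\varepsilon$ for $A'\in O$. There are $u_j$ with $A_{u_j}\in O$, and $c_j\ge0$, such that $f(\bar w,u_j)+c_j=\bar y+t_jz+o(t_j)$. By (H), the point $f(w_j,u_j)+c_j\in E(w_j)$ is within $\varepsilon t_j+o(t_j)$ of $\bar y+t_j(z+Ah)$. □

The next proposition replaces the assumption of an upper Lipschitzian selection.

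**Proposition 3.2** *Assume (H) and the domination property around $\bar w$, and let $\bar y$ be properly efficient. Suppose that $t_j\downarrow0$, $h_j\to h$, $v_j\to v$ and $\bar y+t_jv_j\in E(w_j)$. Then there are $v_j'\to v$ and a bounded sequence $c_j\ge0$ such that $\bar y+t_j(v_j'-c_j)\in\mathcal F(w_j)$ for large $j$.*

*Proof* Put $v_j'=v_j+t_je$. Then $\bar y+t_jv_j'\in F(w_j)+\mathbb R^s_+$, so domination provides vectors $c_j\ge0$ with the stated inclusion.

Suppose that, along a subsequence, $|c_j|\to\infty$ and $c_j/|c_j|\to c$. Let $r_j=\min\{t_j|c_j|,\sqrt{t_j}\}$. Then $r_j\to0$, $t_j/r_j\to0$, and
$$
\bar y+r_j\Big(\frac{t_j}{r_j}v_j'-\frac{c_j}{|c_j|}\Big)\in E\Big(\bar w+r_j\frac{t_j}{r_j}h_j\Big).
$$
Proposition 3.1(i), with steps $r_j$ and direction $0$, gives $-c\in T_B(\bar y;E(\bar w))$. This contradicts proper efficiency. □

We say that the *envelope formula* holds at $\bar y$ if, for all $t_j\downarrow0$ and $h_j\to h$,
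$$
\operatorname*{Limsup}_{j\to\infty}\frac{E(w_j)-\bar y}{t_j}
=V(\bar y)h+\operatorname*{Limsup}_{j\to\infty}\frac{E(\bar w)-\bar y}{t_j}. \tag{6}
$$
It says that, to first order, the perturbed set is the union of the translates of the unperturbed set by the velocities of the solutions.

**Theorem 3.1** *Assume (H).*

*(i) The envelope formula holds at every point of $\mathcal B(\bar w)$ outside a set that is σ-porous in $\mathcal B(\bar w)$.*

*(ii) Suppose that the domination property holds around $\bar w$. Then the envelope formula holds at every properly efficient point outside a set that is σ-porous in $\mathcal F(\bar w)$. At these points, for all $h\in W$,*
$$
D\mathcal F(\bar w,\bar y)(h)+\mathbb R^s_+=V(\bar y)h+T_B(\bar y;\mathcal F(\bar w))+\mathbb R^s_+. \tag{7}
$$

*Proof* Let $M=\mathcal B(\bar w)$ in case (i) and $M=\mathcal F(\bar w)$ in case (ii). For $O\in\mathcal O$, let $P_O$ be the set of points $y\in M\cap E_O$ that are not isolated in $M$ and satisfy
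$$
\limsup_{M\ni y'\to y}\frac{\operatorname{dist}(y',E_O)}{|y'-y|}>0.
$$
Since $P_O\subset E_O$, this set is porous in $M$. Take $\bar y\in M\setminus\bigcup_OP_O$, properly efficient in case (ii). By (5), every $O$ that meets $V(\bar y)$ satisfies
$$
\operatorname{dist}(y',E_O)=o(|y'-\bar y|)\quad\text{as }y'\to\bar y\text{ in }M. \tag{8}
$$

The inclusion "⊂" in (6) is Proposition 3.1(i). For the converse, take $A\in V(\bar y)$ and a point $z$ of the upper limit on the right. After passing to a subsequence, $\bar y+t_jz_j\in E(\bar w)$ with $z_j\to z$.

There are $z_j'\to z$ and bounded $c_j\ge0$ with $\bar y+t_j(z_j'-c_j)\in M$. In case (i), take $z_j'=z_j$ and $c_j=-t_j^{-1}\sigma(\bar w,\bar y+t_jz_j)e$. In case (ii), apply Proposition 3.2 with $h_j=0$.

Let $O\ni A$. By (8), these points of $M$ are within $o(t_j)$ of $E_O$. Since $E_O+\mathbb R^s_+=E_O$, so are the points $\bar y+t_jz$. Proposition 3.1(ii) now shows that $z+Ah$ belongs to the left side of (6).

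Taking the union of (6) over all sequences gives
$$
DE(\bar w,\bar y)(h)=V(\bar y)h+T_B(\bar y;E(\bar w)).
$$
In case (ii), Proposition 3.2 gives $DE(\bar w,\bar y)(h)=D\mathcal F(\bar w,\bar y)(h)+\mathbb R^s_+$. With $h_j=0$ it also gives $T_B(\bar y;E(\bar w))=T_B(\bar y;\mathcal F(\bar w))+\mathbb R^s_+$. This proves (7). □

Where the normal $\lambda(y)$ exists, put
$$
\mathcal A(y)=\{A^*\lambda(y):A\in V(y)\}\subset W^*,\qquad a(y;h)=\min_{w^*\in\mathcal A(y)}\langle w^*,h\rangle.
$$
The following is the main result of this section.

**Theorem 3.2** *Assume (H). For almost every $\bar y\in\mathcal B(\bar w)$, the following statements hold with $\lambda=\lambda(\bar y)$.*

*(i) For all $t_j\downarrow0$, $h_j\to h$ and $v_j\to v$,*
$$
t_j^{-1}\sigma(w_j,\bar y+t_jv_j)\to a(\bar y;h)-\langle\lambda,v\rangle. \tag{9}
$$

*(ii) If $\bar y$ is properly efficient and the domination property holds around $\bar w$, then, for all $t_j\downarrow0$ and $h_j\to h$,*
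$$
\frac{\mathcal F(w_j)-\bar y}{t_j}\to\{v:\langle\lambda,v\rangle=a(\bar y;h)\}. \tag{10}
$$

*(iii) Under the assumptions of (ii), $D_B^*\mathcal F(\bar w,\bar y)(y^*)=\emptyset$ for $y^*\notin\mathbb R\lambda$, and*
$$
D_B^*\mathcal F(\bar w,\bar y)(-\lambda)=-\overline{\operatorname{co}}^{\,*}\mathcal A(\bar y),\qquad
D_C^*\mathcal F(\bar w,\bar y)(\lambda)\supset\operatorname{aff}\mathcal A(\bar y).
$$
*Here $\overline{\operatorname{co}}^{\,*}$ is the weak-star closed convex hull. The set $D_B^*\mathcal F(\bar w,\bar y)(\lambda)$ equals $\mathcal A(\bar y)$ if the latter is a singleton, and is empty otherwise.*

*Proof* By Lemma 2.1 and Theorem 3.1(i), almost every $\bar y$ has a normal $\lambda$ and satisfies (6). Fix such a point. Along every sequence, $t_j^{-1}(E(\bar w)-\bar y)$ converges to $\{z:\langle\lambda,z\rangle\ge0\}$. Hence, along every sequence, the left side of (6) is
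$$
\Pi=\{z:\langle\lambda,z\rangle\ge a(\bar y;h)\}.
$$

(i) The numbers $r_j=t_j^{-1}\sigma(w_j,\bar y+t_jv_j)$ are bounded, by (H) and Lemma 2.1. Take a subsequence with $r_j\to r$. By Lemma 2.1, the upper limit along this subsequence contains $v+r'e$ exactly when $r'\ge r$. The set $\Pi$ contains $v+r'e$ exactly when $r'\ge a(\bar y;h)-\langle\lambda,v\rangle$. The two thresholds agree, which proves (9).

(ii) Since $\sigma$ vanishes on $\operatorname{gph}\mathcal F$, formula (9) shows that the upper limit of the sets in (10) lies in the stated hyperplane.

Conversely, let $v$ lie in this hyperplane. By (9), there are $r_j\to0$ with $\bar y+t_j(v+r_je)\in E(w_j)$. Proposition 3.2 gives $v_j'\to v$ and bounded $c_j\ge0$ with $\bar y+t_j(v_j'-c_j)\in\mathcal F(w_j)$. By the inclusion just proved, every cluster point $c$ of $(c_j)$ satisfies $\langle\lambda,c\rangle=0$. Since $\lambda\in\operatorname{int}\mathbb R^s_+$, we get $c_j\to0$.

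(iii) By (10), the contingent cone to the graph is $\{(h,v):\langle\lambda,v\rangle=a(\bar y;h)\}$. Taking $h=0$ shows that $y^*$ must be a multiple of $\lambda$. For $y^*=\tau\lambda$, the defining condition becomes
$$
\langle w^*,h\rangle\le\tau a(\bar y;h)\quad\text{for all }h.
$$
For $\tau=1$, this says that $\mathcal A(\bar y)=\{w^*\}$. For $\tau=-1$, the separation theorem shows that it is equivalent to $-w^*\in\overline{\operatorname{co}}^{\,*}\mathcal A(\bar y)$.

Let $(h,v)$ be a Clarke tangent to the graph. Adding the contingent vector $(-h,a(\bar y;-h)e)$ and using (4) gives $a(\bar y;h)+a(\bar y;-h)=0$. Thus $\langle w^*,h\rangle=\langle\lambda,v\rangle$ for every $w^*\in\mathcal A(\bar y)$, and so for every $w^*\in\operatorname{aff}\mathcal A(\bar y)$. □

Parts (ii) and (iii) say nothing when $\mathcal H^{s-1}(\mathcal F(\bar w))=0$. Theorem 3.1(ii) still applies to such frontiers.

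We next integrate over the frontier. Let $\rho$ be a bounded Borel function with bounded support that is continuous at almost every point of $\mathcal B(\bar w)$. The *dominated volume* is
$$
\operatorname{Vol}(w)=\int_{E(w)}\rho(y)\,dy.
$$
The hypervolume indicator corresponds to the indicator function of a box. It is covered when the boundary of the box meets $\mathcal B(\bar w)$ in a null set.

**Theorem 3.3** *(i) Under (H), the function $\operatorname{Vol}$ is Hadamard directionally differentiable at $\bar w$, and*
$$
\operatorname{Vol}'(\bar w;h)=-\int_{\mathcal B(\bar w)}\rho(y)\,\frac{a(y;h)}{|\lambda(y)|}\,d\mathcal H^{s-1}(y). \tag{11}
$$

*(ii) Suppose that (H) holds at every parameter, and that $f(\cdot,u)$ is locally Lipschitz, uniformly in $u$. Then there is a countable union $\Sigma$ of Lipschitz hypersurfaces such that, for every $\bar w\notin\Sigma$, the set $\mathcal A(y)$ is a singleton for almost every $y\in\mathcal B(\bar w)$.*

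*Proof* (i) For $z\in e^\perp$, put $y(z)=z+\sigma(\bar w,z)e$. By (9),
$$
t_j^{-1}\big(\sigma(w_j,z)-\sigma(\bar w,z)\big)=t_j^{-1}\sigma(w_j,y(z))\to a(y(z);h) \tag{12}
$$
for almost every $z$. These quotients are uniformly bounded. Moreover,
$$
\operatorname{Vol}(w)=\sqrt s\int_{e^\perp}\int_{\sigma(w,z)}^\infty\rho(z+re)\,dr\,dz.
$$
Dominated convergence gives the derivative $-\sqrt s\int\rho(y(z))\,a(y(z);h)\,dz$. The projection of $\mathcal B(\bar w)$ onto $e^\perp$ has Jacobian $1/(\sqrt s\,|\lambda|)$, and (11) follows.

(ii) The function $\Psi(w)=\int_{e^\perp}\sigma(w,z)\exp(-|z|^2)\,dz$ is locally Lipschitz. By (12), it has one-sided directional derivatives at every $w$. The number $-\Psi'(w;h)-\Psi'(w;-h)$ is the integral, with a positive weight, of the oscillation of $\langle\cdot,h\rangle$ on $\mathcal A(y)$.

Let $D$ be a countable dense subset of $W\setminus\{0\}$. If this number vanishes for all $h\in D$, then $\mathcal A(y)$ is a singleton almost everywhere. Otherwise there are $h\in D$ and rationals $\beta$, $\varepsilon>0$, $\delta>0$ such that
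$$
\Psi(w+th)-\Psi(w)\le\beta t-\varepsilon|t|\qquad(|t|\le\delta). \tag{13}
$$

Fix $(h,\beta,\varepsilon,\delta)$ and a closed hyperplane $W_0$ complementary to $h$. Let $w,w'$ satisfy (13) and lie in a sufficiently small ball. Write $w'-w=th+h'$ with $h'\in W_0$, and let $\ell$ be a local Lipschitz constant of $\Psi$. Then
$$
\Psi(w')-\Psi(w)\le\beta t-\varepsilon|t|+\ell\|h'\|,\qquad
\Psi(w)-\Psi(w')\le-\beta t-\varepsilon|t|+\ell\|h'\|.
$$
Adding these gives $\varepsilon|t|\le\ell\|h'\|$. So the points of the ball that satisfy (13) lie on the graph of a Lipschitz function, which extends to $W_0$. Countably many balls and quadruples suffice. □

**Remark 3.1** Two consequences depend on (11) being valid at every parameter.

(a) Let $\rho\ge0$, and let $\bar w$ be a local maximizer of $\operatorname{Vol}$. The derivative (11) is sublinear and nonpositive, hence zero. So at an optimal design, $\mathcal A(y)$ is a singleton almost everywhere on $\{\rho>0\}$.

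(b) Let $\mathcal U$ be a compact metric space, $W=C(\mathcal U,\mathbb R^s)$ and $f(w,u)=w(u)$. Then (H) always holds. Suppose that estimates $w_N$ satisfy $\sqrt N(w_N-\bar w)\to G$ in distribution. The delta theorem of [15] gives $\sqrt N(\operatorname{Vol}(w_N)-\operatorname{Vol}(\bar w))\to\operatorname{Vol}'(\bar w;G)$ in distribution.

The same method handles infinitely many inequality constraints. Let $Y$ and $C$ be as in Lemma 2.2. Let $(f^0,f^1):W\times\mathcal U\to\mathbb R\times Y$ satisfy (H) with operators $A_u=(A_u^0,A_u^1):W\to\mathbb R\times Y$. Assume that $f^0(\bar w,\cdot)$ is bounded and that $\{A_uh:u\in\mathcal U\}$ is relatively compact for each $h$. Then $\mathcal K$ is again compact and metrizable. Put
$$
\mu(w,b)=\inf\{f^0(w,u):\ b-f^1(w,u)\in C\}.
$$
Let $V(b)$ be the set of limits of $A_{u_j}$ along sequences with
$$
\limsup_jf^0(\bar w,u_j)\le\mu(\bar w,b),\qquad\operatorname{dist}(b-f^1(\bar w,u_j),C)\to0.
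$$
It is nonempty and compact when $\mu(\bar w,b)<\infty$.

**Theorem 3.4** *Under these assumptions, the following holds for every $b$ outside an Aronszajn null set. If $\mu(\bar w,b)<\infty$, there is $\eta\in Y^*$, nonnegative on $C$, such that*
$$
\frac{\mu(w_j,b+t_jd_j)-\mu(\bar w,b)}{t_j}\to\min_{A\in V(b)}\big(A^0h+\langle\eta,A^1h-d\rangle\big) \tag{14}
$$
*whenever $t_j\downarrow0$, $h_j\to h$ and $d_j\to d$.*

*Proof* Fix $c\in\operatorname{int}C$ and $R>\sup_uf^0(\bar w,u)$. For $O\in\mathcal O$, define
$$
m_O(b)=\min\Big\{R,\ \inf\{f^0(\bar w,u):A_u\in O,\ b-f^1(\bar w,u)\in\operatorname{int}C\}\Big\},
$$
and put $m=m_{\mathcal K}$. Each $m_O$ is real-valued, upper semicontinuous and nonincreasing along $C$. By Lemma 2.2, we may assume that all of them are Gâteaux differentiable at $b$. Put $\eta=-m'(b)$.

If $O$ meets $V(b)$, then $m_O(b+\varepsilon c)\le\mu(\bar w,b)<R$ for every $\varepsilon>0$. Hence $m_O(b)\le\mu(\bar w,b)$. We also have $m\le m_O$ everywhere, and $\mu(\bar w,\cdot)\le m$ wherever $m<R$. Thus $m_O-m$ has a minimum, equal to zero, at $b$, and
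$$
m_O(b)=m(b)=\mu(\bar w,b),\qquad m_O'(b)=-\eta. \tag{15}
$$

For the upper estimate, take $A\in V(b)$ and $\varepsilon>0$. Choose $\delta\in(0,\varepsilon)$ such that the ball of radius $2\delta$ about $\varepsilon c$ lies in $C$. Choose $O\ni A$ with $\|A'h-Ah\|<\delta$ on $O$. Put $b_j=b+t_j(d-A^1h-\varepsilon c)$. By (15), for large $j$ there are $u_j$ with $A_{u_j}\in O$, $b_j-f^1(\bar w,u_j)\in C$ and
$$
f^0(\bar w,u_j)\le\mu(\bar w,b)+t_j\langle\eta,A^1h-d+\varepsilon c\rangle+o(t_j).
$$
By (H),
$$
b+t_jd_j-f^1(w_j,u_j)=b_j-f^1(\bar w,u_j)+t_j\big(\varepsilon c+A^1h-A^1_{u_j}h+o(1)\big)\in C.
$$
So $u_j$ is feasible for the perturbed problem. The upper limit of the quotients in (14) is therefore at most
$$
A^0h+\langle\eta,A^1h-d\rangle+\varepsilon(1+\langle\eta,c\rangle).
$$

For the lower estimate, pass to a subsequence that realizes the lower limit. Choose feasible, $t_j^2$-optimal controls $u_j$ for the perturbed problems. We may assume $A_{u_j}\to A$. The upper estimate and (H) give $A\in V(b)$. For every $\varepsilon>0$ and large $j$, (H) also gives
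$$
b+t_j(d-A^1h+\varepsilon c)-f^1(\bar w,u_j)\in\operatorname{int}C.
$$
Consequently,
$$
f^0(w_j,u_j)\ge m\big(b+t_j(d-A^1h+\varepsilon c)\big)+t_jA^0h+o(t_j).
$$
Use (15) and let $\varepsilon\downarrow0$ in both estimates. □

We now show that σ-porosity is the exact size of the exceptional set in Theorem 3.1.

**Proposition 3.3** *Let $M=\{y\in e^\perp:|y|\le1\}$, and let $N$ be σ-porous in $M$. There is a problem (3) with $W=\mathbb R$, compact $\mathcal U$, and $f$ continuous and affine in the parameter, such that $\mathcal F(0)=M$, all points of $M$ are properly efficient, and (6) with $\bar w=0$ fails at every point of $N$.*

*Proof* Write $N=\bigcup_{l\ge1}P_l$ with $P_l$ porous in $M$. The function
$$
\chi=\sum_{l\ge1}3^{-l}\mathbf 1_{\operatorname{cl}P_l}
$$
is upper semicontinuous and at most $1/2$. Let
$$
\mathcal U=\{(y,r):y\in M,\ 0\le r\le\chi(y)\},\qquad f(\tau,(y,r))=y-\tau re.
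$$
Only the failure of (6) needs proof.

Let $\bar y\in P_l$. Choose $y_j\to\bar y$ in $M$ with $\operatorname{dist}(y_j,P_l)\ge ct_j$, where $t_j=|y_j-\bar y|>0$. We may assume $(y_j-\bar y)/t_j\to z$. Fix $0<h<c/(2s)$.

If (6) held, its left side would contain $z-h\chi(\bar y)e$. Along a subsequence there would then be $(y_j',r_j)\in\mathcal U$ with
$$
y_j'-y_j\le t_j\big(h(r_j-\chi(\bar y))+o(1)\big)e.
$$
The components of the left side sum to zero. Hence $r_j\ge\chi(\bar y)-o(1)$, and $|y_j'-y_j|\le2sht_j<ct_j$ for large $j$. Thus $y_j'\to\bar y$ and $y_j'\notin\operatorname{cl}P_l$. Since the first $l-1$ indicators are upper semicontinuous, for large $j$ we get
$$
r_j\le\chi(y_j')\le\chi(\bar y)-3^{-l}+\sum_{i>l}3^{-i}=\chi(\bar y)-\tfrac12\,3^{-l}.
$$
This is a contradiction. □

The next two examples mark the limits of Theorem 3.2.

**Example 3.1** *The Clarke coderivative can carry no information on a set of positive measure.* Let $P\subset(0,1)$ be a Cantor set of positive measure. Take $W=\mathbb R$, $\mathcal U=P\times\{-1,1\}$ and
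$$
f(\tau,(r,\iota))=(r+\iota\tau)(1,-1).
$$
Every attainable point $(z,-z)$ is properly efficient. In the coordinates $(z-\tau,z+\tau)$, the graph of $\mathcal F$ is $(P\times\mathbb R)\cup(\mathbb R\times P)$.

Its Clarke tangent cone at each point of $P\times P$ is $\{0\}$. Indeed, approach the point by pairs whose first coordinate is an endpoint of a gap of $P$ and whose second coordinate is outside $P$. With sufficiently small steps, left and right endpoints together force the first component of a Clarke tangent to vanish. The second component vanishes by symmetry.

For every small $|\tau|$, the set $(P+\tau)\cap(P-\tau)$ has positive measure. At the corresponding points, $D_C^*\mathcal F(\tau,\bar y)(y^*)=\mathbb R$ for all $y^*$. Yet at almost all of them Theorem 3.2 gives $\lambda=(\frac12,\frac12)$ and $\hat D^*\mathcal F(\tau,\bar y)(\lambda)=\mathcal A(\bar y)=\{0\}$.

**Example 3.2** *Proper efficiency is needed in (10).* With the same $P$, let $\gamma$ be smooth, with $\gamma'\ge0$ vanishing exactly on $P$. Take $\mathcal U=[0,1]$ and $f(\tau,u)=(\gamma(u)-\tau u,-u)$. At $\tau=0$, every $u$ is efficient.

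If $\bar u\in P$, then $\gamma'(u)\le c(u-\bar u)^2$. For small $\tau>0$, both costs strictly decrease on the interval $|u-\bar u|<\sqrt{\tau/c}$, so this interval contains no efficient control. Hence $D\mathcal F(0,f(0,\bar u))(1)=\emptyset$ on a set of positive measure.

## 4 Sensitivity Analysis in Multi-objective Optimal Control Problems

We return to (1)–(2) under the following assumptions.

**(A1)** The functions $g^i$ are $C^1$. The functions $L^i$ are measurable in $t$ and $C^1$ in $(x,u,v)$. There are $c>0$ and $\omega_1\in L^1$ such that
$$
|L^i|\le\omega_1(t)+c(|x|^p+|u|^p+|v|^p),\qquad|\nabla L^i|\le c(1+|x|^{p-1}+|u|^{p-1}+|v|^{p-1}).
$$

**(A2)** The matrices $B$ and $T$ are measurable and essentially bounded.

**(A3)** The function $\varphi$ is measurable in $t$ and $C^1$ in $x$, with $\varphi(\cdot,0)\in L^p$. On bounded sets of $x$, the derivative $\varphi_x$ is bounded and Lipschitz in $x$, uniformly in $t$.

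**(A4)** The set $\mathcal U$ is nonempty and bounded in $L^p$, and $\langle x,\varphi(t,x)\rangle\le\omega_2(t)(1+|x|^2)$ for some $\omega_2\in L^1$.

The first three cover the assumptions on the data in [19]. The fourth is added to keep the trajectories bounded.

Fix $\bar w=(\bar\alpha,\bar\theta)$. For $u\in\mathcal U$ and $\lambda\in\mathbb R^s$, write $L^\lambda=\sum\lambda_iL^i$ and $g^\lambda=\sum\lambda_ig^i$. Evaluate all derivatives along $(x_{\bar w,u},u,\bar\theta)$. Let $\psi$ solve
$$
\dot\psi=-\varphi_x^T\psi+L_x^\lambda,\qquad\psi(1)=-\nabla g^\lambda(x_{\bar w,u}(1)). \tag{16}
$$
The *adjoint vector* of $u$ with weight $\lambda$ is
$$
w^*(u,\lambda)=\big(-\psi(0),\ L_v^\lambda-T^T\psi\big)\in\mathbb R^n\times L^q([0,1],\mathbb R^k). \tag{17}
$$
This is the pair $(\alpha^*,\theta^*)$ of [19, Theorem 4.1]. We can now state the main result.

**Theorem 4.1** *Assume (A1)–(A4), and let $\bar w\in W$ be arbitrary. Then Theorem 3.1 and the volume formula (11) apply to (1)–(2). For almost every $\bar y\in\mathcal B(\bar w)$, the following statements hold with $\lambda=\lambda(\bar y)$.*

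*(i) Formula (9) holds, and $\mathcal A(\bar y)$ is the set of weak limits of $w^*(u_j,\lambda)$ along sequences in $\mathcal U$ with $\limsup_jJ^i(x_{\bar w,u_j},u_j,\bar\theta)\le\bar y_i$ for all $i$.*

*(ii) If $\bar y$ is properly efficient and the domination property holds around $\bar w$, then*
$$
\lim_{t\downarrow0,\ h'\to h}\frac{\mathcal F(\bar w+th')-\bar y}{t}
=\Big\{v:\langle\lambda,v\rangle=\min_{w^*\in\mathcal A(\bar y)}\langle w^*,h\rangle\Big\}\quad\text{for all }h\in W,
$$
*and the coderivative formulas of Theorem 3.2(iii) hold. If, in addition, the $L^i$ do not depend on $\theta$, then $\hat D^*\mathcal F(\bar w,\bar y)=D_B^*\mathcal F(\bar w,\bar y)$.*

*(iii) If $\mathcal U$ is convex, every $\bar u\in\mathcal U$ with cost at most $\bar y$ is stationary for this same weight:*
$$
\int_0^1\langle L_u^\lambda-B^T\psi,\ u-\bar u\rangle\,dt\ge0\quad\text{for all }u\in\mathcal U.
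$$

For most parameters, one optimal control determines the coderivative.

**Corollary 4.1** *Assume (A1)–(A4). There is a countable union $\Sigma\subset W$ of Lipschitz hypersurfaces with the following property. Let $\bar w\notin\Sigma$, and let the domination property hold around $\bar w$. Then, for almost every properly efficient $\bar y$ and every control $\bar u$ with cost $\bar y$,*
$$
D_B^*\mathcal F(\bar w,\bar y)(y^*)=\begin{cases}\{w^*(\bar u,y^*)\}&\text{if }y^*\in\mathbb R\lambda(\bar y),\\ \emptyset&\text{otherwise.}\end{cases}
$$

The second corollary concerns state constraints. It needs no controllability or inward-pointing condition.

**Corollary 4.2** *Assume (A1)–(A4). Let $\kappa:[0,1]\times\mathbb R^n\to\mathbb R^l$ and $\kappa_x$ be continuous. For $b\in C([0,1],\mathbb R^l)$, put*
$$
\mu(w,b)=\inf\{J^1(x_{w,u},u,\theta):\ u\in\mathcal U,\ \kappa(t,x_{w,u}(t))\le b(t)\text{ for all }t\}.
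$$
*For every $\bar w$, there is an Aronszajn null set such that $\mu$ is Hadamard directionally differentiable at $(\bar w,b)$ for all $b$ outside it with $\mu(\bar w,b)<\infty$. The derivative is (14), with one nonnegative vector measure $\eta$ for all minimizing sequences.*

The proofs use the following lemma.

**Lemma 4.1** *Under (A1)–(A4), the function $f(w,u)=J(x_{w,u},u,\theta)$ is well defined. On bounded sets of parameters it is bounded and Lipschitz in $w$, uniformly in $u$. It satisfies (H) at every $\bar w$, and $A_u^*\lambda=w^*(u,\lambda)$.*

*Proof* Let $w$ range over a bounded set. The constants $c$ below do not depend on $u$. Along a solution of (2),
$$
\frac d{dt}(1+|x|^2)\le\big(2|\omega_2|+|Bu+T\theta|\big)(1+|x|^2).
$$
So the unique solution exists on $[0,1]$ and is uniformly bounded. By (A3), it is also bounded in $W^{1,p}$.

For $h=(h_0,\vartheta)\in W$, let $\xi_u$ solve $\dot\xi=\varphi_x\xi+T\vartheta$ with $\xi(0)=h_0$. Gronwall's inequality and (A3) give
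$$
\|x_{w',u}-x_{w,u}\|_\infty\le c\|w'-w\|,\qquad
\|x_{\bar w+h,u}-x_{\bar w,u}-\xi_u\|_\infty\le c\|h\|^2. \tag{18}
$$
Define
$$
(A_uh)_i=\langle\nabla g^i,\xi_u(1)\rangle+\int_0^1\big(\langle L_x^i,\xi_u\rangle+\langle L_v^i,\vartheta\rangle\big)\,dt.
$$
By (A1) and Hölder's inequality, $f$ is bounded and uniformly Lipschitz in $w$, and $\sup_u\|A_u\|<\infty$. It therefore suffices to prove (H) with $h_j=h$, along an arbitrary sequence $u_j\in\mathcal U$.

Put $x_j=x_{\bar w,u_j}$ and $x_j'=x_{\bar w+t_jh,u_j}$, and let
$$
G_j(t)=\max_{0\le r\le1}\big|\nabla L^i\big(t,x_j+r(x_j'-x_j),u_j,\bar\theta+rt_j\vartheta\big)-\nabla L^i(t,x_j,u_j,\bar\theta)\big|.
$$
The sequence $(G_j)$ is bounded in $L^q$. For each $R$, uniform continuity of $\nabla L^i(t,\cdot)$ on compact sets gives $G_j\mathbf 1_{\{|u_j|\le R\}}\to0$ almost everywhere. The set $\{|u_j|>R\}$ has measure at most $cR^{-p}$. Hence $G_j\to0$ in measure, and so weakly in $L^q$.

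By (18) and the mean value theorem, the error in (H) from the integral term is at most
$$
\int_0^1G_j(t)\,(c+|\vartheta(t)|)\,dt+ct_j\to0.
$$
The error from the terminal term tends to zero by (18) and the uniform continuity of $\nabla g^i$ on bounded sets. This proves (H).

Finally, (16) gives
$$
\frac d{dt}\langle\psi,\xi_u\rangle=\langle L_x^\lambda,\xi_u\rangle+\langle T^T\psi,\vartheta\rangle.
$$
Integration yields $\langle\lambda,A_uh\rangle=\langle w^*(u,\lambda),h\rangle$. □

*Proof of Theorem 4.1* By Lemma 4.1, the results of Section 3 apply at every $\bar w$. The description of $\mathcal A(\bar y)$ follows from $A_u^*\lambda=w^*(u,\lambda)$ and the compactness of $\mathcal K$. This proves (i) and (ii), apart from the assertion on $\hat D^*$.

For that assertion, suppose that $w^*$ belongs to $D_B^*\mathcal F(\bar w,\bar y)(y^*)$ but not to $\hat D^*\mathcal F(\bar w,\bar y)(y^*)$. Then there are $t_j\downarrow0$ and unit vectors $(h_j,v_j)$ such that
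$$
\bar y+t_jv_j\in\mathcal F(\bar w+t_jh_j),\qquad\langle w^*,h_j\rangle-\langle y^*,v_j\rangle\ge\varepsilon>0.
$$
Since $W$ is reflexive, we may assume that $v_j\to v$ and that $h_j=(h_{0,j},\vartheta_j)$ converges weakly to $h=(h_0,\vartheta)$. Gronwall's inequality gives, uniformly in $u$,
$$
\|x_{\bar w+t_jh_j,u}-x_{\bar w+t_jh,u}\|_\infty\le ct_j\Big(|h_{0,j}-h_0|+\max_t\Big|\int_0^tT(\vartheta_j-\vartheta)\Big|\Big)=o(t_j).
$$
The $L^i$ do not depend on $\theta$, so the corresponding costs also differ by $o(t_j)$, uniformly in $u$. Hence $\sigma(\bar w+t_jh,\bar y+t_jv_j)=o(t_j)$. By (9) and (10), $(h,v)$ is contingent to the graph. Therefore $\langle w^*,h\rangle\le\langle y^*,v\rangle$, a contradiction.

For (iii), let $u\in\mathcal U$ and $0<t<1$. Since $f(\bar w,\bar u)\le\bar y$,
$$
\bar y+f(\bar w,\bar u+t(u-\bar u))-f(\bar w,\bar u)\in E(\bar w).
$$
The derivative of this curve at $t=0$ therefore has nonnegative inner product with $\lambda$. The computation in Lemma 4.1, with $(B,L_u,u-\bar u)$ in place of $(T,L_v,\vartheta)$ and $h_0=0$, identifies this inner product with the stated integral. □

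*Proof of Corollary 4.1* Take $\Sigma$ from Theorem 3.3(ii). For almost every $\bar y$, the set $\mathcal A(\bar y)$ is a singleton, and it contains $w^*(\bar u,\lambda)$ for every control $\bar u$ with cost $\bar y$. By (10), the contingent cone to the graph is the hyperplane $\langle\lambda,v\rangle=\langle w^*(\bar u,\lambda),h\rangle$. Since (17) is linear in the weight, the formula follows. □

*Proof of Corollary 4.2* Apply Theorem 3.4 with $Y=C([0,1],\mathbb R^l)$, its cone of nonnegative functions, and $f^1(w,u)=\kappa(\cdot,x_{w,u}(\cdot))$. By (18), condition (H) holds with $A_u^1h=\kappa_x(\cdot,x_{\bar w,u})\xi_u$. The functions $x_{\bar w,u}$ and $\xi_u$ are bounded in $W^{1,p}$. The Arzelà–Ascoli theorem then shows that $\{A_u^1h:u\in\mathcal U\}$ is relatively compact. □

**Remark 4.1** The limits in Theorem 4.1(i) can often be replaced by solutions. If every sequence considered there has a subsequence converging in $L^p$ to a point of $\mathcal U$, then $\mathcal A(\bar y)$ consists of the adjoint vectors of the controls with cost at most $\bar y$. If $\mathcal U=\{u:u(t)\in K\text{ a.e.}\}$ with $K$ compact, the same is true with relaxed controls in place of controls. This follows from the compactness, density and continuity properties of relaxation [20].

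We end with two examples. In the first, the regularity assumed in [19] fails along the frontier.

**Example 4.1** Let $p=2$, $\dot x=u$, $x(0)=\alpha\in\mathbb R$ and $|u(t)|\le1$, with
$$
J^1=\int_0^1u^2\,dt,\qquad J^2=-x(1)^4.
$$
At $\bar\alpha=0$, the efficient point $\bar y=(r^2,-r^4)$, with $0<r<1$, has normal $\lambda=(2r^2,1)/(1+2r^2)$. Its optimal controls are $u\equiv\pm r$, and (16)–(17) give $\mathcal A(\bar y)=\{\pm4r^3\lambda_2\}$. The formula of Theorem 4.1 reads
$$
D\mathcal F(0,\bar y)(h)=\{v:\ 2r^2v_1+v_2=-4r^3|h|\}.
$$
This agrees, for every such $r$, with the explicit frontier
$$
\mathcal F(\alpha)=\{(r^2,-(r+|\alpha|)^4):0\le r\le1\}.
$$
The contingent cone to the graph is not convex, so $\mathcal F$ is tangentially regular at none of these points.

**Example 4.2** *The phenomena of Proposition 3.3 and Example 3.1 occur in control problems with quadratic costs and a compact convex control set.* Both have the form $f(\tau,z)=y+\tau v$, where $z=(y,v)$ ranges over a compact set $Z\subset[-1,1]^{2s}$.

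For $z\in Z$, let $u_z$ have components $\operatorname{sign}\big((z_i+1)/2-t\big)$. Let $\mathcal U\subset L^2$ be the compact convex set of mixtures $u=\int u_z\,d\pi(z)$, where $\pi$ is a probability measure on $Z$. With $\tau$ as the only parameter, take
$$
\dot x_0=0,\quad x_0(0)=\tau,\qquad\dot x_i=u_i,\quad x_i(0)=0\quad(1\le i\le2s),
$$
and, for $1\le i\le s$,
$$
J^i=x_i(1)+x_0(1)x_{s+i}(1)+2Q(u),\qquad Q(u)=\int_0^1\big(2s-|u|^2\big)\,dt.
$$

The vector $(x_1(1),\dots,x_{2s}(1))$ is the barycenter of $\pi$. Since $\|u_z-u_{z'}\|_2^2=2|z-z'|_1$, we have
$$
Q(u)=\iint|z-z'|_1\,d\pi(z)\,d\pi(z').
$$
Hence the barycenter is within $\ell^1$-distance $Q(u)$ of some $(y,v)\in Z$. For $|\tau|\le1$, this gives $J\ge y+\tau v+Q(u)e$.

Thus the controls $u_z$ have the costs of the abstract problem, and every other control is strictly dominated. The two problems have the same maps $E$ and $\mathcal F$ for $|\tau|\le1$, and the same sets $V(y)$ on the weak frontier. The exceptional set in Theorem 3.1 is therefore sharp within the class (A1)–(A4). In this class, too, the Clarke inclusion of Theorem 3.2(iii) cannot be replaced by an equality almost everywhere.

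## References

1. Bai, K., Ye, J.J.: Directional derivative of the value function for parametric set-constrained optimization problems. arXiv:2311.03604 (2023)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Borwein, J.M., Burke, J.V., Lewis, A.S.: Differentiability of cone-monotone functions on separable Banach space. Proc. Am. Math. Soc. **132**, 1067–1076 (2004)
4. Borwein, J.M., Wang, X.: Cone-monotone functions: differentiability and continuity. Can. J. Math. **57**, 961–982 (2005)
5. Chuong, T.D.: Clarke coderivatives of efficient point multifunctions in parametric vector optimization. Nonlinear Anal. **74**, 273–285 (2011)
6. Clarke, F.H.: A new approach to Lagrange multipliers. Math. Oper. Res. **1**, 165–174 (1976)
7. Danskin, J.M.: The theory of max-min, with applications. SIAM J. Appl. Math. **14**, 641–664 (1966)
8. Gauvin, J., Dubeau, F.: Differential properties of the marginal function in mathematical programming. Math. Program. Study **19**, 101–119 (1982)
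9. Huy, N.Q., Mordukhovich, B.S., Yao, J.-C.: Coderivatives of frontier and solution maps in parametric multiobjective optimization. Taiwan. J. Math. **12**, 2083–2111 (2008)
10. Kupka, I.: Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. Proc. Am. Math. Soc. **16**, 954–957 (1965)
11. Lerario, A., Rizzi, L., Tiberio, D.: A sub-Riemannian endpoint map with no regular values. arXiv:2609.05991 (2026)
12. Lindenstrauss, J., Preiss, D., Tišer, J.: Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces. Princeton University Press, Princeton (2012)
13. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**, 583–601 (2002)
14. Pascoletti, A., Serafini, P.: Scalarizing vector optimization problems. J. Optim. Theory Appl. **42**, 499–524 (1984)
15. Shapiro, A.: Asymptotic analysis of stochastic programs. Ann. Oper. Res. **30**, 169–186 (1991)
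16. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
17. Tanino, T.: Sensitivity analysis in multiobjective optimization. J. Optim. Theory Appl. **56**, 479–499 (1988)
18. Toan, N.T., Thuy, L.Q.: Sensitivity analysis of multi-objective optimal control problems. Appl. Math. Optim. **84**, 3517–3545 (2021)
19. Toan, N.T., Thuy, L.Q.: The Clarke coderivative of the frontier map in a multi-objective optimal control problem. Appl. Math. Optim. **88**, 42 (2023)
20. Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York (1972)
21. Zajíček, L.: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslov. Math. J. **29**, 340–348 (1979)
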